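# The Few Successors Lower Bound: Planning with a Linear Optimal Action-Value Function Is Doubly Exponential in the Branching Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how random transitions affect the query complexity of online planning when the optimal action-value function $q^\star$ is linear in $d$ given features and the number $A$ of actions is fixed. For deterministic transitions, Weisz, Szepesvári and György (2022) showed that TensorPlan has a polynomial query cost of degree $O(A)$, and they asked what happens without determinism. We give a nearly tight answer in terms of the largest number $k$ of successors of a state-action pair. Their guarantee extends with degree $O(A^k)$. Our main result is that every planner needs degree $A^{\Omega(k/\log^4 k)}$, although a Bellman equation involves only $kA+1$ feature vectors. For $k=2$ the optimal degree is $\Theta(A^2)$, so one fair coin flip per step already squares the degree. The lower bounds hold with global access, constant suboptimality and horizon $O(\log^2 d)$, for every $A\ge2$. The main construction embeds a fast integer multiplication circuit in a single Bellman equation.

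## 1. Introduction

We consider **online planning** in Markov decision processes (MDPs) with horizon $H$ and $A$ actions. At each step a planner receives the current state, queries a simulator, and returns an action. Under **global access** it knows all states and features and may query any state. Under **local access** it may query only states that it has already seen, and it receives only their features.

A planner is **$\delta$-sound** for a class $\mathcal M$ of MDPs with features if it loses at most $\delta$ in expected return, for every member of the class and every initial state. Its **query cost** is its worst-case expected number of queries per call. Let $\mathcal C^\star_{\rm GA}(\mathcal M,\delta)\le\mathcal C^\star_{\rm LA}(\mathcal M,\delta)$ be the infimal query costs of $\delta$-sound planners under global and local access.

We use the following classes.

- **$q^\star$-realizable class** $\mathcal M^{q^\star}_{B,d,H,A}$: the features $\varphi(s,a)\in\mathbb R^d$ have Euclidean norm at most one, and $q^\star(s,a)=\langle\varphi(s,a),\theta^\star\rangle$ for all $(s,a)$, for some $\theta^\star$ with $\|\theta^\star\|_2\le B$.
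- **$v^\star$-realizable class** $\mathcal M^{v^\star}_{B,d,H,A}$: the same, with state features and the optimal value function $v^\star$.
- **$k$-branching class** $\mathcal M^{(k)}$: every state-action pair has at most $k$ possible next states. Rewards may be random.

The case $k=1$ is that of deterministic transitions. Our main result shows how quickly planning becomes harder as $k$ grows.

**Theorem 1.1 (Lower bound with global access, $k$ successors).** There is an absolute constant $\rho>0$ with the following property. Fix $A,k\ge2$ and let
$$E=\max\Big\{A^2/2,\ A^{\rho k/\log^4(2k)}\Big\}.$$
There is $C=C(A,k)$ such that for $\delta\le1/4$, $B\ge\sqrt d$ and $H\ge C\log^2d$,
$$\mathcal C^\star_{\rm GA}\big(\mathcal M^{q^\star}_{B,d,H,A}\cap\mathcal M^{(k)},\delta\big)\ \ge\ d^{\,E-o(1)}\qquad\text{as }d\to\infty .$$

The following upper bound nearly matches it.

**Theorem 1.2 (Upper bound with local access, $k$ successors).** For all $\delta,B>0$ and all positive integers $d,H,A,k$,
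$$\mathcal C^\star_{\rm LA}\big(\mathcal M^{q^\star}_{B,d,H,A}\cap\mathcal M^{(k)},\delta\big)=O\Big(\mathrm{poly}\Big(\big(\tfrac{dH}{\delta}\big)^{A^k},B\Big)\Big).$$

For example, take $\delta=1/4$, $B=\sqrt d$ and $H=\lceil\log^3d\rceil$. Under either access model, the query complexity for large $d$ is
$$d^{\Theta(A^2)}\quad\text{for }k=2,\qquad\qquad d^{\,A^{\widetilde\Theta(k)}}\quad\text{in general},$$
where $\widetilde\Theta$ hides a factor polylogarithmic in $k$.

Section 2 compares these results with earlier work, and Section 3 fixes notation. Section 4 proves Theorem 1.1: it first constructs a finite algebraic object, called a counting test, and then converts it into hard MDPs. Section 5 proves Theorem 1.2.

## 2. Discussion and related works

Weisz et al. (2021a) proved that $q^\star$-realizable planning needs exponentially many queries when there are exponentially many actions. Wang et al. (2021) adapted this to online learning with a constant gap. Positive results use further assumptions, such as a gap together with the ability to revisit states (Li et al., 2021), or known features for both $q^\star$ and $v^\star$ (Du et al., 2021). For few actions, the basic positive result is the following.

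**Theorem 2.1 (Weisz et al., 2021b, Theorem 4.2 and Corollary 4.3).** TensorPlan is $\delta$-sound for $\mathcal M^{v^\star}_{B,d,H,A}$ under local access. It uses $O(\mathrm{poly}((dH/\delta)^A,B))$ queries per episode.

The closest work to ours is that of Weisz, Szepesvári and György (2022). They transferred Theorem 2.1 to $q^\star$-realizable MDPs with deterministic transitions. They also proved a lower bound of $2^{\Omega(A)}$ for $A$ of order $\min(d^{1/4},H^{1/2})$, whose construction gives no growth in $d$ when $A$ is fixed. They left open the case of stochastic transitions and fixed $A$. The later lower bound of Kane et al. (2023) has constantly many actions, but it concerns running time under a complexity hypothesis.

| Source | Realizable function | Successors | Query complexity |
|---|---|---|---|
| Weisz et al. (2021b) | $v^\star$ | any | at most $d^{O(A)}$ |
| Weisz et al. (2022) | $q^\star$ | $1$ | at most $d^{O(A)}$ |
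| This work | $q^\star$ | $2$ | $d^{\Theta(A^2)}$ |
| This work | $q^\star$ | $k$ | $d^{A^{\widetilde\Theta(k)}}$ |

*Table 1: Bounds for fixed $A$ and $k$, with $\delta=1/4$, $B=\sqrt d$ and $H=\lceil\log^3d\rceil$.*

Since $k$ is arbitrary, Theorem 1.1 rules out a polynomial bound for stochastic transitions, even with two actions. Its main content, however, is the rate. With $k$ successors, the Bellman equation reads
$$q^\star(s,a)=r(s,a)+\sum_{j=1}^kP(s_j\mid s,a)\max_{a'}q^\star(s_j,a').$$
The right-hand side is a maximum of $A^k$ affine functions of $\theta^\star$, which is the source of Theorem 1.2. These functions are highly dependent, since they are built from only $kA$ vectors.

> *Can a planner use this dependence to obtain an exponent polynomial in $kA$?*

Theorem 1.1 says that it cannot. Treating all $A^k$ contingency plans as unrelated actions is nearly optimal. The theorem also separates the two realizability assumptions, because under $v^\star$-realizability the exponent is $O(A)$ for every $k$.

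Several ingredients come from earlier work:

- From Weisz et al. (2021a, 2022) we take the outline of the hard MDP: a secret hypercube corner, guesses made one coordinate at a time, termination upon a good guess, and exponentially small final rewards. Section 5 generalizes the delayed-action reduction of Weisz et al. (2022).
- Counting the blocks on which two words agree is a classical source of low-rank matrices with few distinct entries (see Delsarte, 1973). We approximate the count with Chebyshev polynomials, as in Nisan and Szegedy (1994).
- Lemma 4.6 is related to the logarithmic-size extended formulations of polygons (Ben-Tal and Nemirovski, 2001; Fiorini et al., 2012) and to Hrubeš's (2012) nonnegative factorization of the matrix $(z-c)^2$. The factors in those constructions take many values, whereas ours may take only $A$.
- To meet this restriction we use fast multiplication (Schönhage and Strassen, 1971; Nussbaumer, 1980) and a dyadic tiling like that of on-line multiplication (Fischer and Stockmeyer, 1974).

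Our results have two limitations. A factor $\log^4k$ remains between the bounds in the second exponent. Also, Theorem 1.1 is asymptotic in $d$ for fixed $A$ and $k$, so it does not determine the complexity when $k$ grows with $d$.

## 3. Notation and problem setup

### 3.1. Notation

We write $[n]=\{1,\dots,n\}$ and $[i:j]=\{i,\dots,j\}$. The symbol $\mathbb I\{\cdot\}$ denotes an indicator, $\log$ has base two, and $\operatorname{diff}(x,w)$ is the Hamming distance. For fixed $x\in\{-1,1\}^p$, this distance is an affine function of $w\in\{-1,1\}^p$. The vectors $w_{\le i}$ and $w_{>i}$ are the first $i$ coordinates of $w$ and the remaining ones.

### 3.2. Episodic MDPs and online planning

We follow the model of Weisz et al. (2022). The finite state space consists of disjoint stages $\mathcal S_0,\dots,\mathcal S_{H-1}$ and an absorbing state $\bot$ with no reward. An action in $\mathcal S_h$ produces a reward in $[0,1]$ and leads to $\mathcal S_{h+1}$ or to $\bot$; from the last stage it leads to $\bot$. In particular, an MDP with a shorter horizon is also an $H$-horizon MDP.

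A query $(s,a)$ returns an independent sample of the reward and the next state. Planners know $B,d,H,A,k,\delta$, may randomize, and keep their memory throughout an episode. They are not given the successor sets.

## 4. Lower bound (the proof of Theorem 1.1)

### 4.1. Overview

The secret is a word $w$ made of $n$ blocks of $m$ bits. For a guess $x$, let $z$ be the number of blocks on which $x$ and $w$ agree. There are $2^{nm}$ secrets, but polynomials of degree $t$ in $z$ need only about $2^{tm}$ features. We will build a Bellman equation that holds exactly when $z<n$ and fails when $z=n$. Its failure lets us shrink all action-values, while only a planner that guesses $w$ can detect the failure. This gives a lower bound of about $d^{n/t}$.

Two things are required of the equation. Certain designated actions at the $k$ successors must satisfy an exact linear identity, and those actions must be optimal. The first requirement is preserved under arbitrary linear combinations, and the second, when strict, survives small perturbations. We may therefore design one identity for each value of $z$ and combine them with weights that only approximate the indicators of these values. Such weights cost a factor of only $2^{o(m)}$ in the dimension.

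It remains to make $n$ nearly as large as $A^k$, which is a finite problem that does not involve $m$.

### 4.2. Counting tests

**Definition 4.1.** A *counting test* of length $n$ and degree $t\ge1$ with $k$ groups consists of maps $\sigma_j:[0:n-1]\to[A]$ and real polynomials $P^c_{ja}$ of degree at most $t$, for $c\in[0:n]$, $j\in[k]$ and $a\in[A]$, such that:

- **(T1)** $\sum_{j}P^c_{j,\sigma_j(z)}(z)=0$ for all $c\in[0:n]$ and $z\in[0:n-1]$;
- **(T2)** $P^c_{ja}(c)>P^c_{j,\sigma_j(c)}(c)$ for all $c<n$, all $j$ and all $a\ne\sigma_j(c)$;
- **(T3)** $P^n_{ja}(n)>0$ for all $j,a$.

Any set of size $A$ may replace $[A]$. For instance, $\sigma_1(z)=z$ and $P^c_{1a}(z)=(a-z)(a-c)$, with $a\in[0:A-1]$, form a test of length $A$ and degree one with one group.

Theorem 1.1 follows from the next three statements.

**Proposition 4.2 (Tests give lower bounds).** If there is a counting test of length $n$ and degree $t$ with at most $k$ groups, then the conclusion of Theorem 1.1 holds with $E=n/t$.

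**Proposition 4.3 (Long tests).** For an absolute constant $\rho>0$ and all $A\ge2$, $k\ge1$, there is a counting test of degree one with at most $k$ groups and length at least $A^{\rho k/\log^4(2k)}$.

**Lemma 4.4 (Two groups).** For $A\ge2$ there is a counting test of length $A^2$ and degree two with two groups.

*Proof of Lemma 4.4.* Write $z\in[0:A^2-1]$ uniquely as $x+y$, with $x\in\{0,A,\dots,A(A-1)\}$ and $y\in[0:A-1]$. Set $\sigma_1(z)=x$ and $\sigma_2(z)=y$. For $c=x_0+y_0<A^2$, define
$$R_c(x,y)=(x-x_0)^2(y-y_0)^2+(A^2-1)(x-x_0)(y-y_0),$$
$$P^c_{1x}(z)=R_c(x,z-x),\qquad P^c_{2y}(z)=-R_c(z-y,y).$$
These polynomials have degree at most two in $z$ and satisfy (T1).

On the line $x+y=c$ we have $R_c=u^2(u^2-A^2+1)$, where $u=x-x_0=y_0-y$. This vanishes at $u=0$. A wrong action in the first group has $|u|\ge A$, so $R_c>0$. A wrong action in the second group has $1\le|u|\le A-1$, so $R_c<0$. This proves (T2).

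For $c=n=A^2$, take $P^n_{1x}(z)=z-x-A+\frac12$ and $P^n_{2y}(z)=A-\frac12-y$. These satisfy (T1) and (T3). ∎

### 4.3. Constructing long tests

All implied constants in this subsection are absolute. We will write $(z-c)^2$, for every $c$, as a sum of nonnegative functions of a few fixed quantities, each of which takes few values.

Fix a list of functions $\sigma_1,\dots,\sigma_K$ on a finite set, and call them **registers**. For real functions $f,g$ on that set, write
$$f\preceq g\quad\text{if}\quad g-f=\sum_ju_j\circ\sigma_j\ \text{ for some functions }u_j\ge0 .$$
Such relations can be chained, added and multiplied by nonnegative constants. They persist when registers are added or refined. Two further rules are immediate.

- **(R1)** If $g-f$ is nonnegative and is determined by a single register, then $f\preceq g$.
- **(R2)** Suppose $f\preceq g$, and replace each register $\sigma_j$ by $(\sigma_j,y)$ for some function $y$. Then $\mathbb I\{y=e\}f\preceq\mathbb I\{y=e\}g$ for every $e$.

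A **digit system** in base $b$ is an acyclic circuit together with a list of registers. Wires carry values in $[0:b-1]$, and each gate computes an arbitrary function of at most three wires. Each register is a tuple of wires, viewed as a function of the input. We require that every input wire lies in some register, and that the wires feeding any one gate lie in a common register.

Fix a reference input, and let $y^0$ denote the value of a wire $y$ on it. The output of a gate can differ from its reference value only if one of the wires feeding it does. By (R1) and induction, a wire of depth $\Delta$ satisfies
$$\mathbb I\{y\ne y^0\}\preceq3^\Delta\sum_x\mathbb I\{x\ne x^0\},\tag{1}$$
where $x$ ranges over the input wires from which $y$ can be reached.

For a digit string $u=(u_0,\dots,u_{N-1})$, let $\bar u=\sum_ib^iu_i$. The next lemma is proved in Appendix A.

**Lemma 4.5 (Multiplication).** There is an absolute positive integer $C_0$ with the following property. Let $b\ge4$ and let $N$ be a power of two. There is a digit system with inputs $u,v\in[0:b-1]^N$ and $O(N\log^3(2N))$ registers of at most three wires each, such that for all reference inputs $u^0,v^0$,
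$$(\bar u-\bar u^0)(\bar v-\bar v^0)\succeq-b^{C_0N}\sum_i\mathbb I\{u_i\ne u_i^0\}.$$

The following lemma is the main step of the construction.

**Lemma 4.6 (Squaring).** There is an absolute integer $b_0\ge4$ with the following property. Let $b\ge b_0$ and let $\ell$ be a power of two. There is a digit system whose inputs are the digits $z_0,\dots,z_{\ell-1}$ of $z\in[0:b^\ell-1]$, with $O(\ell\log^4(2\ell))$ registers of at most four wires each, such that
$$\mathbb I\{z_j\ne c_j\}\preceq(z-c)^2\qquad\text{for all }c\in[0:b^\ell-1]\text{ and }j<\ell .$$
Here $c_j$ is the $j$th digit of $c$.

*Proof.* Put $G=C_0+5$, $T=2G+3$ and $b_0=3T$. By convention, $z_\ell=c_\ell=0$.

**Step 1: the registers.** Call a pair $0\le i<j<\ell$ *near* if $j-i<G$, and *far* otherwise. The quantity $\lfloor j/N\rfloor-\lfloor i/N\rfloor$ is nonincreasing as $N$ runs through the powers of two, and it vanishes at $N=\ell$. By taking the last $N$ at which it is at least $G$, we partition the far pairs into the squares
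$$I\times J=[q'N:(q'+1)N-1]\times[qN:(q+1)N-1]$$
for which $q-q'\ge G>\lfloor q/2\rfloor-\lfloor q'/2\rfloor$. These conditions imply $q-q'<2G$. Hence each interval $J$ occurs in at most $G$ squares, and there are at most $G\ell/N$ squares of side $N$.

Include the register $(z_j,z_{j+1})$ for each $j<\ell$, and the register $(z_i,z_j,z_{j+1})$ for each near pair. For each square $I\times J$ of side $N$, with $j_0=\min J$, take

- the system of Lemma 4.5 with $u=(z_j)_{j\in J}$ and $v=(z_i)_{i\in I}$,
- the registers $(z_j,z_{j+1})$ for $j\in J$,
- the registers $(z_i,z_{j_0+N})$ for $i\in I$,

and append $z_{j_0}$ to every one of these registers. Each side length contributes $O(\ell\log^3(2\ell))$ registers, so the total is as claimed. No register depends on $c$.

**Step 2: an expansion of the square.** Fix $c$ and put $\alpha_j=z_j-c_j$. Nearby integers can differ in many digits, so we need to account for carries. Let $\eta_j$ be the integer in $[-T,T]$ congruent to $\alpha_j$ modulo $b$ if there is one, and let $\eta_j=0$ otherwise. Define
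$$\gamma_j=\alpha_j+b\eta_{j+1}-\eta_j\qquad(j<\ell).$$
Then $\eta_j$ is determined by $z_j$, and $\gamma_j$ by $(z_j,z_{j+1})$.

The numbers $r_j=\sum_{i<j}b^i\alpha_i+b^j\eta_j$ satisfy $r_0=\eta_0$, $r_\ell=z-c$ and $r_{j+1}-r_j=b^j\gamma_j$. Summing $r_{j+1}^2-r_j^2$ gives
$$(z-c)^2=\eta_0^2+\sum_jb^{2j}\gamma_j(\gamma_j+2\eta_j)+2\sum_{i<j}b^{i+j}\alpha_i\gamma_j.\tag{2}$$

We have $\gamma_j(\gamma_j+2\eta_j)\ge T|\gamma_j|$. Indeed, if $\alpha_j$ has no representative in $[-T,T]$, then $\eta_j=0$ and $|\gamma_j|>T$. Otherwise $b$ divides $\gamma_j$, so either $\gamma_j=0$ or $|\gamma_j|-2|\eta_j|\ge b-2T\ge T$.

Put $\Phi=\sum_jb^{2j}|\gamma_j|$. Apply (R1) to each term, and use $|\alpha_i|\le b-1$ and $\sum_{i<j}(b-1)b^i\le b^j$. This gives
$$\sum_jb^{2j}\gamma_j(\gamma_j+2\eta_j)\succeq T\Phi,\qquad\sum_{(i,j)\text{ near}}b^{i+j}\alpha_i\gamma_j\succeq-\Phi.\tag{3}$$

**Step 3: propagating carries.** Take an index $j_0<\ell$ and an integer $\eta^0_{j_0}\in[-T,T]$. For $j\ge j_0$, define constants $z_j^0\in[0:b-1]$ and $\eta^0_{j+1}\in\{-1,0,1\}$ recursively by
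$$c_j+\eta_j^0=z_j^0+b\eta^0_{j+1}.$$
Then
$$\gamma_j=(z_j-z_j^0)+b(\eta_{j+1}-\eta^0_{j+1})-(\eta_j-\eta_j^0).\tag{4}$$
If $\gamma_j=0$ and $\eta_j=\eta_j^0$, this forces $z_j=z_j^0$ and $\eta_{j+1}=\eta^0_{j+1}$. Since $\gamma_j$ is an integer, (R1) and induction give
$$\mathbb I\{z_j\ne z_j^0\},\ \ \mathbb I\{\eta_{j+1}\ne\eta^0_{j+1}\}\ \preceq\ \mathbb I\{\eta_{j_0}\ne\eta^0_{j_0}\}+\sum_{i=j_0}^j|\gamma_i|.\tag{5}$$
Both relations use only the registers $(z_i,z_{i+1})$ with $j_0\le i\le j$.

**Step 4: the far pairs.** Consider a square $I\times J$ of side $N$, with $i_0=\min I$ and $j_0=\min J$. Its contribution to $\sum b^{i+j}\alpha_i\gamma_j$ is $b^{i_0+j_0}UV$, where
$$U=\sum_{j\in J}b^{j-j_0}\gamma_j,\qquad V=\sum_{i\in I}b^{i-i_0}\alpha_i .$$
For the moment, use the registers of this square as they were before $z_{j_0}$ was appended.

Fix $e\in[0:b-1]$, and apply Step 3 with $\eta^0_{j_0}$ equal to the value that $\eta_{j_0}$ takes when $z_{j_0}=e$. Put
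$$u^0=(z^0_j)_{j\in J},\qquad v^0=(c_i)_{i\in I},\qquad S=\mathbb I\{\eta_{j_0}\ne\eta^0_{j_0}\}+\sum_{j\in J}|\gamma_j| .$$
Then $V=\bar v-\bar v^0$, and (4) telescopes to
$$U+(\eta_{j_0}-\eta^0_{j_0})=(\bar u-\bar u^0)+b^N(\eta_{j_0+N}-\eta^0_{j_0+N}).$$

By Lemma 4.5 and (5), $(\bar u-\bar u^0)V\succeq-Nb^{C_0N}S$. For the other term, expand $V$, apply (R1) with the registers $(z_i,z_{j_0+N})$, and use $|\eta_{j_0+N}-\eta^0_{j_0+N}|\le b$ and (5). This gives
$$b^N(\eta_{j_0+N}-\eta^0_{j_0+N})V\succeq-b^{2N+1}S.$$
As $Nb^{C_0N}+b^{2N+1}\le b^{(G-1)N}$, we obtain
$$\big(U+\eta_{j_0}-\eta^0_{j_0}\big)V\succeq-b^{(G-1)N}S.$$

Now append $z_{j_0}$ and multiply by $\mathbb I\{z_{j_0}=e\}$, as (R2) allows. This removes both $\eta_{j_0}-\eta^0_{j_0}$ and the indicator in $S$. Summing over $e$ yields $UV\succeq-b^{(G-1)N}\sum_{j\in J}|\gamma_j|$. Since $i_0\le j_0-GN$,
$$b^{i_0+j_0}UV\succeq-b^{-N}\sum_{j\in J}b^{2j}|\gamma_j|.$$
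Each $j$ lies in the interval $J$ of at most $G$ squares of each side, and $\sum_Nb^{-N}\le1$. Therefore
$$\sum_{(i,j)\text{ far}}b^{i+j}\alpha_i\gamma_j\succeq-G\Phi.\tag{6}$$

**Step 5: conclusion.** By (2), (3) and (6),
$$(z-c)^2\succeq\eta_0^2+(T-2-2G)\Phi\succeq\mathbb I\{\eta_0\ne0\}+\sum_j|\gamma_j|.$$
Apply (5) with $j_0=0$ and $\eta^0_0=0$. In this case $z_j^0=c_j$ for all $j$, and the lemma follows. ∎

*Proof of Proposition 4.3.* If $A\ge b_0^4$, use Lemma 4.6 with $b=\lfloor A^{1/4}\rfloor$. Otherwise use $b=b_0$. In both cases $n:=b^\ell\ge A^{\ell/8}$.

By (R1), the indicator that a register differs from its value at $c$ is $\preceq$ the sum of the corresponding indicators of its wires. Together with (1) and Lemma 4.6, this gives, for every register $\sigma$ and every $c<n$,
$$\mathbb I\{\sigma(z)\ne\sigma(c)\}\preceq\Lambda\,(z-c)^2\quad\text{for some finite }\Lambda.\tag{7}$$
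The digits also give $n-1-z=\sum_jb^j(b-1-z_j)\succeq0$.

When $A<b_0^4$, replace each register by the indicators of its at most $b_0^4$ values. All earlier relations persist. Relation (7) holds for the new registers too, because an indicator can change only if its register does.

In either case we now have $K\le C_1\ell\log^4(2\ell)$ registers $\sigma_j$ with at most $A$ values each, where $C_1\ge1$ is absolute. Regard them as maps into $[A]$. Summing (7) over the registers and rescaling, we get
$$(z-c)^2=\sum_ju_j^c(\sigma_j(z)),\qquad u_j^c\ge0,\qquad u^c_j(a)>0\ \text{ for }a\ne\sigma_j(c).$$
Here we set $u_j^c(a)=1$ if $\sigma_j$ never takes the value $a$. Taking $z=c$ shows that $u_j^c(\sigma_j(c))=0$. Similarly, $n-z=\sum_jv_j(\sigma_j(z))$ for some strictly positive functions $v_j$ on $[A]$. Define
$$P^c_{ja}(z)=u_j^c(a)-(z-c)\Big(\frac{n-c}K-v_j(a)\Big)\quad(c<n),\qquad P^n_{ja}(z)=v_j(a)-\frac{n-z}K.$$
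Substitution verifies (T1). Also $P^c_{ja}(c)=u^c_j(a)$ and $P^n_{ja}(n)=v_j(a)$, which gives (T2) and (T3).

Choose the largest power of two $\ell$ with $C_1\ell\log^4(2\ell)\le k$. Then $\ell=\Omega(k/\log^4(2k))$. If no such $\ell$ exists, then $k<C_1$, and the one-group test of length $A$ suffices when $\rho\le1/C_1$. ∎

### 4.4. From a test to functions of the secret

The rest of Section 4 proves Proposition 4.2. Fix a test of length $n$ and degree $t$. Since the classes $\mathcal M^{(k)}$ are nested, we may assume that it has exactly $k$ groups. Rescale it so that all $P^n_{ja}(n)$ lie in $[\kappa,1]$ for some $\kappa>0$. From now on, implied constants may depend on the test.

Let $m$ be large, $p=nm$ and $W=\{-1,1\}^p$. Split each $w\in W$ into blocks $w^{(1)},\dots,w^{(n)}$ of length $m$. Let $D=\lceil3\sqrt p\ln p\rceil$, let $\mathrm{Ch}_D$ be the Chebyshev polynomial of degree $D$, and set
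$$\Psi(r)=\mathrm{Ch}_D\Big(\frac{p+1-2r}{p-1}\Big)\Big/\mathrm{Ch}_D\Big(\frac{p+1}{p-1}\Big).$$
The denominator is at least $\frac12\big(\frac{\sqrt p+1}{\sqrt p-1}\big)^D\ge\frac12e^{2D/\sqrt p}\ge p^4$. Thus
$$\Psi(0)=1,\qquad|\Psi(r)|\le p^{-4}\quad\text{for }1\le r\le p.\tag{8}$$

Consider the monomials $\prod_{i\in S}w_i$ for which $S$ can be covered by at most $t$ blocks and at most $nD+1$ further coordinates. Let $\mathcal F$ be their span. This space is closed under substituting constants for coordinates, and
$$\dim\mathcal F\le d_m:=n^t2^{tm}(p+1)^{nD+1}=2^{tm+o(m)}.\tag{9}$$

**Lemma 4.7.** For all large $m$ and every $x\in W$, there are functions $g^x_{ja}\in\mathcal F$, for $j\in[k]$ and $a\in[A]$, such that:

1. $\sum_j\min_ag^x_{ja}(w)=0$ for all $w\ne x$;
2. $|g^x_{ja}(w)|=O(p^{-2})$, uniformly over $w\ne x$;
3. $g^x_{ja}(x)\in[\kappa,1]$.

*Proof.* Define
$$z(w)=\sum_{i=1}^n\mathbb I\{x^{(i)}=w^{(i)}\},\qquad\tilde z(w)=\sum_{i=1}^n\Psi\big(\operatorname{diff}(x^{(i)},w^{(i)})\big).$$
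Let $L_0,\dots,L_n$ be the Lagrange basis polynomials for the nodes $0,\dots,n$, and set
$$g^x_{ja}=L_n(\tilde z)P^n_{ja}(z)+p^{-2}\sum_{c<n}L_c(\tilde z)P^c_{ja}(z).$$
Each $L_c(\tilde z)$ has degree at most $nD$ in $w$. Each $P^c_{ja}(z)$ is a sum of functions of at most $t$ blocks. Hence $g^x_{ja}\in\mathcal F$.

At $w=x$ we have $\tilde z=z=n$, which proves (3) of the lemma. For $w\ne x$ we have $z<n$, and $|\tilde z-z|\le np^{-4}$ by Eq. (8). Thus $L_c(\tilde z)=\mathbb I\{c=z\}+O(p^{-4})$, and
$$g^x_{ja}(w)=p^{-2}P^z_{ja}(z)+O(p^{-4}).$$
This proves (2) of the lemma. By (T2), for large $p$ the minimum over $a$ is attained at $\sigma_j(z)$. At these actions the sum over $j$ is exactly zero by (T1), whatever the weights $L_c(\tilde z)$ are. This proves (1) of the lemma. ∎

### 4.5. The MDP construction

We first build a tree that does not depend on the secret. Its **nodes** are the state-action pairs, and each node carries a **label** $F:W\to\mathbb R$. A node has one or $k$ successor states, and the $A$ actions at each of these are nodes of the next depth.

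There is one initial state $s_0$. Its actions have depth zero and the constant label $3/4$. The nodes of depth $3p^2$ are leaves. The earlier depths form $p$ rounds, numbered from zero, and each round has three phases of $p$ steps.

Let $\beta_r=2^{-r-2}$. We will maintain the following invariant, which holds for $r=0$:
$$\text{at depth }3pr,\text{ every label is affine with values in }[\beta_r,3\beta_r].\tag{10}$$
Consider a node at the start of round $r$. Write $\beta=\beta_r$, and write its label as $\beta+h$, so that $h$ is affine and $0\le h\le2\beta$.

**Guessing phase.** Each node has one successor, where the action chooses the next coordinate of a guess $x\in W$. Action $1$ chooses $+1$ and all other actions choose $-1$. After $i$ choices the label is
$$\beta+h(w)\,\bar\Psi\big(\operatorname{diff}(x_{\le i},w_{\le i})\big),\qquad\text{where }\bar\Psi(u)=\Psi(u)-2p^{-4}u.$$

**Testing phase.** The following step is made $p$ times with the same guess $x$. A *testing node* with label $F$ has $k$ successors. Action $a$ at successor $j$ has the label
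$$F-\lambda g^x_{ja},\qquad\text{where }\lambda=F(x)-\beta.$$

**Flattening phase.** Let $F^\circ$ be the label after testing. Each node has one successor, and the actions choose $y\in W$ one coordinate at a time, as in the first phase. After $i$ choices the label is
$$F^\circ(y_{\le i},w_{>i})-\frac\beta{4p}\operatorname{diff}(y_{\le i},w_{\le i}).$$

**Lemma 4.8.** For large $m$, invariant (10) holds for all $r\le p$, and every label belongs to $\mathcal F$ and takes values in $[0,1]$. Moreover, consider a non-leaf node with label $F$ and $k'$ successors, and let $F_{ja}$ be the label of action $a$ at successor $j$. Then
$$F(w)=\frac1{k'}\sum_{j=1}^{k'}\max_aF_{ja}(w)\tag{11}$$
for every $w\in W$, except possibly when the node is a testing node with guess $w$.

*Proof.* Assume (10) at the start of a round.

By (8), $\bar\Psi$ is nonincreasing on $[0:p]$, equals one at zero, and has absolute value at most $3p^{-3}$ on $[p]$. As $h\ge0$, choosing $x_{i+1}=w_{i+1}$ maximizes the next label at $w$ and leaves its value unchanged. This proves (11) in the guessing phase. The labels of this phase have degree at most $D+1$ and values in $[\beta/2,3\beta]$.

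When testing begins, $0\le F(x)-\beta\le2\beta$, and $|F(w)-\beta|\le6\beta p^{-3}$ for $w\ne x$. By part 3 of Lemma 4.7, each testing step multiplies $F(x)-\beta$ by a number in $[0,1-\kappa]$. Hence the successive values of $\lambda$ are nonnegative and sum to at most $2\beta/\kappa$. Since $\lambda\ge0$, part 1 gives (11) for $w\ne x$. By part 2, throughout the phase,
$$|F(w)-\beta|\le6\beta p^{-3}+O(\beta p^{-2})\le\frac\beta{8p}\qquad(w\ne x).$$
At the end of the phase we also have $0\le F^\circ(x)-\beta\le2\beta(1-\kappa)^p\le\beta/(8p)$. Thus $|F^\circ-\beta|\le\beta/(8p)$ on all of $W$. The labels stay in $\mathcal F$ by linearity.

In the flattening phase, choosing $y_{i+1}=w_{i+1}$ leaves the value at $w$ unchanged. The other choice gains at most $\beta/(4p)$ through $F^\circ$ and loses exactly $\beta/(4p)$ through the penalty. This proves (11). These labels belong to $\mathcal F$ by closure under substitution, and their values lie in $[\beta/2,3\beta/2]$. The last label is $F^\circ(y)-\frac\beta{4p}\operatorname{diff}(y,w)$, which is affine. This is (10) for the next round.

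The thresholds on $m$ used above do not depend on the round. ∎

For a secret $w\in W$, define the MDP $M_w$ on this tree, with horizon $H_0=3p^2+1$, as follows.

- A leaf with label $F$ gives a Bernoulli reward of mean $F(w)$ and leads to $\bot$.
- A testing node with label $F$ and guess $x=w$ gives the reward $F(w)$ and leads to $\bot$.
- Every other node gives no reward and leads to a uniformly random one of its successors.

### 4.6. Defining the features and showing realizability

Suppose $d_m\le d$. Let $\varphi(s,a)$ be the coefficient vector of the label of $(s,a)$ in the monomial basis of $\mathcal F$, and let $\varphi(\bot,a)=0$. Let $\theta_w$ list the values of these monomials at $w$. Pad both vectors with zeros to dimension $d$.

**Lemma 4.9.** For every $w\in W$, the pair $(M_w,\varphi)$ belongs to $\mathcal M^{q^\star}_{\sqrt d,d,H_0,A}\cap\mathcal M^{(k)}$, and $v^\star(s_0)=3/4$. Neither the state space nor $\varphi$ depends on $w$.

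*Proof.* We claim that every node with label $F$, reachable or not, has optimal action-value $F(w)$. For nodes that lead to $\bot$ this holds by definition. For the others it follows from (11) by backward induction. Thus $q^\star=\langle\varphi,\theta_w\rangle$. Labels take values in $[0,1]$, so Parseval's identity gives $\|\varphi(s,a)\|_2\le1$. Finally, $\|\theta_w\|_2^2=\dim\mathcal F\le d$. ∎

### 4.7. Bounding the query cost

*Proof of Proposition 4.2.* Given a large $d$, choose the largest $m$ with $d_m\le d$. By (9),
$$p=nm=(n/t-o(1))\log d.$$
In particular $H_0=O(\log^2d)$, so every $M_w$ belongs to the class in the statement.

Take a $\frac14$-sound planner with query cost $Q$, and draw $w$ uniformly from $W$. An *interaction* is a simulator query or an actual step, made during the first $H_0$ steps of the episode. The expected number of interactions is at most $H_0(Q+1)$.

Let $M_\varnothing$ be the MDP on the same tree in which testing nodes never terminate and all rewards are zero. Couple the runs on $M_w$ and $M_\varnothing$ by using the same internal randomness and the same random successor indices. If interaction $i$ in $M_w$ is at a leaf with label $F$, generate its reward as $\mathbb I\{\xi_i<F(w)\}$, where the $\xi_i$ are independent and uniform on $[0,1]$. By (10), leaf labels are smaller than $2^{-p}$.

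Call interaction $i$ of the run on $M_\varnothing$ *revealing* if it is at a testing node with guess $w$, or if it is at a leaf and $\xi_i<2^{-p}$. The two runs coincide until the first revealing interaction. The run on $M_\varnothing$ is independent of $w$ and of the $\xi_i$. Hence the probability that one of its first $L$ interactions is revealing is at most $L2^{-p}$.

The return in $M_w$ is at most one. It is zero if none of these $L$ interactions is revealing and the run on $M_w$ has at most $L$ interactions. Soundness and Markov's inequality therefore give
$$\frac12\le\mathbb E[\text{return}]\le L2^{-p}+\frac{H_0(Q+1)}L.$$
Taking $L=2^{p-2}$ yields
$$Q+1\ge\frac{2^{p-4}}{3p^2+1}=d^{\,n/t-o(1)}.\qquad∎$$

*Proof of Theorem 1.1.* Apply Proposition 4.2 to the tests of Proposition 4.3 and Lemma 4.4. ∎

## 5. Extending TensorPlan to $k$ successors: the proof of Theorem 1.2

Take $(M,\varphi)\in\mathcal M^{q^\star}_{B,d,H,A}\cap\mathcal M^{(k)}$ and an initial state $s_0$. For each pair $(s,a)$, let $\iota_{sa}$ be an injection from its set of possible successors to $[k]$.

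Define an MDP $\bar M_\iota$ with horizon $H+1$ and action set $[A]^k$. Its states are a new initial state $\bar s_0$, the pairs $(s,a)$ with $s\ne\bot$, and $\bot$. An action $\mathbf a\in[A]^k$ has the following effect.

- At $\bar s_0$, it leads to $(s_0,\mathbf a_1)$ with no reward.
- At $(s,a)$, it draws a reward and a successor $S'$ of $(s,a)$ from $M$ and pays that reward. It leads to $(S',\mathbf a_{\iota_{sa}(S')})$, or to $\bot$ if $S'=\bot$.

Distinct successors use distinct coordinates of $\mathbf a$. Backward induction therefore gives
$$\bar v^\star((s,a))=r(s,a)+\max_{\mathbf a}\sum_{s'}P(s'\mid s,a)\,q^\star\big(s',\mathbf a_{\iota_{sa}(s')}\big)=q^\star(s,a),$$
and $\bar v^\star(\bar s_0)=v^\star(s_0)$. Give $\bar s_0$, $(s,a)$ and $\bot$ the features $(1,0)$, $(0,\varphi(s,a))$ and $0$ in $\mathbb R^{d+1}$. Then $\bar v^\star$ is realized by the parameter $(v^\star(s_0),\theta^\star)$, whose norm is at most $2B$. Thus, for every choice of $\iota$,
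$$\bar M_\iota\in\mathcal M^{v^\star}_{2B,\,d+1,\,H+1,\,A^k}.$$

The planner does not know the successor sets, so it generates $\iota$ on demand. When it first needs $\iota_{sa}(s')$, it draws this value uniformly from those not yet used for $(s,a)$, and stores it. This has the same law as drawing independent uniform injections in advance, so we may condition on $\iota$. Each query to $\bar M_\iota$ then costs at most one local query to $M$.

In the first step, the planner calls TensorPlan at $\bar s_0$ and returns the first coordinate of its answer. In step $h\ge1$, at a state $S_h\ne\bot$, it calls TensorPlan at the previous pair $(S_{h-1},A_{h-1})$, without showing it $S_h$. Given the answer $\mathbf a$, it returns
$$A_h=\mathbf a_{\iota_{S_{h-1}A_{h-1}}(S_h)}.$$

Conditionally on $\iota$ and on the history up to $A_{h-1}$, the answer $\mathbf a$ is independent of the reward and successor produced by $(S_{h-1},A_{h-1})$. So TensorPlan's run has the law of a run in $\bar M_\iota$. The last action in $\bar M_\iota$ has no effect, and the total rewards in the two MDPs are equal.

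By Theorem 2.1, the expected return is at least $\bar v^\star(\bar s_0)-\delta=v^\star(s_0)-\delta$, and the number of queries is $O(\mathrm{poly}((dH/\delta)^{A^k},B))$. Averaging over $\iota$ completes the proof. ∎

## References

- A. Ben-Tal and A. Nemirovski (2001). On polyhedral approximations of the second-order cone. *Mathematics of Operations Research* 26.
- P. Delsarte (1973). Four fundamental parameters of a code and their combinatorial significance. *Information and Control* 23.
- S. Du, S. Kakade, J. Lee, S. Lovett, G. Mahajan, W. Sun and R. Wang (2021). Bilinear classes: a structural framework for provable generalization in RL. *ICML*.
- S. Fiorini, T. Rothvoß and H. R. Tiwary (2012). Extended formulations for polygons. *Discrete & Computational Geometry* 48.
- M. Fischer and L. Stockmeyer (1974). Fast on-line integer multiplication. *Journal of Computer and System Sciences* 9.
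- P. Hrubeš (2012). On the nonnegative rank of distance matrices. *Information Processing Letters* 112.
- D. Kane, S. Liu, S. Lovett, G. Mahajan, Cs. Szepesvári and G. Weisz (2023). Exponential hardness of reinforcement learning with linear function approximation. arXiv:2302.12940.
- G. Li, Y. Chen, Y. Chi, Y. Gu and Y. Wei (2021). Sample-efficient reinforcement learning is feasible for linearly realizable MDPs with limited revisiting. arXiv:2105.08024.
- N. Nisan and M. Szegedy (1994). On the degree of Boolean functions as real polynomials. *Computational Complexity* 4.
- H. Nussbaumer (1980). Fast polynomial transform algorithms for digital convolution. *IEEE Transactions on Acoustics, Speech, and Signal Processing* 28.
- A. Schönhage and V. Strassen (1971). Schnelle Multiplikation großer Zahlen. *Computing* 7.
- Y. Wang, R. Wang and S. Kakade (2021). An exponential lower bound for linearly-realizable MDPs with constant suboptimality gap. arXiv:2103.12690.
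- G. Weisz, P. Amortila and Cs. Szepesvári (2021a). Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. arXiv:2010.01374.
- G. Weisz, P. Amortila, B. Janzer, Y. Abbasi-Yadkori, N. Jiang and Cs. Szepesvári (2021b). On query-efficient planning in MDPs under linear realizability of the optimal state-value function. arXiv:2102.02049.
- G. Weisz, Cs. Szepesvári and A. György (2022). TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. *ALT*. arXiv:2110.02195.

## Appendix A. Constructing the multiplication system

### A.1. A bilinear formula

We recall the Schönhage–Strassen–Nussbaumer recursion, with the bounds that we need. Let $\mathcal R_\nu=\mathbb Q[Z]/(Z^{2^\nu}+1)$ for $\nu\ge1$. Multiplication in this ring has a formula
$$uv=\sum_{r=1}^R\Lambda_r\,\mu_r(u)\,\mu'_r(v),\qquad R\le4\nu2^\nu,\tag{12}$$
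with the following properties. Each $\Lambda_r\in\mathcal R_\nu$ has coefficient $\ell_1$-norm at most one. The $\mu_r,\mu'_r$ are integer linear forms in the coefficients. They are computed by a circuit with at most $2\nu$ layers, each of at most $2\nu2^\nu$ gates of the form $\pm x\pm y$, where the constant $0$ is allowed as an input.

For $\nu=1$, use the four products of coefficients. For $\nu\ge2$, put $N_1=2^{\lfloor\nu/2\rfloor}$ and $N_2=2^{\lceil\nu/2\rceil}$. The subring generated by $Z^{N_1}$ is a copy of $\mathcal R_{\lceil\nu/2\rceil}$. It contains $\omega=Z^{N_2}$, and $\omega^{N_1}=-1$. Write $u=U(Z)$ and $v=V(Z)$, where $U$ and $V$ are polynomials of degree less than $N_1$ over this subring. Fourier inversion gives
$$uv=\sum_{i=0}^{2N_1-1}\Big(\frac1{2N_1}\sum_{j=0}^{2N_1-1}\omega^{-ij}Z^j\Big)U(\omega^i)V(\omega^i).$$
Apply the formula recursively to the products $U(\omega^i)V(\omega^i)$. Each bracket has $\ell_1$-norm at most one, and this norm is submultiplicative, which proves the bound on $\Lambda_r$.

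Multiplication by a power of $\omega$ is a signed permutation of coefficients. Hence the radix-two fast Fourier transform computes all $U(\omega^i)$ in $\lfloor\nu/2\rfloor+1$ layers of gates $\pm x\pm y$. There are $\lceil\log\nu\rceil$ levels of recursion, and each doubles the total number of coefficients. So the width is at most $2\nu2^\nu$, the number of products is at most twice that, and the number of layers is $\nu-1+\lceil\log\nu\rceil\le2\nu$.

### A.2. Proof of Lemma 4.5

Take $2^\nu=2N$. A product of two polynomials of degree less than $N$ is unaffected by reduction modulo $Z^{2N}+1$. For such polynomials, (12) is therefore an identity in $\mathbb Q[Z]$, with each $\Lambda_r$ of degree less than $2N$. Apply it to $u-u^0$ and $v-v^0$, and evaluate at $Z=b$:
$$(\bar u-\bar u^0)(\bar v-\bar v^0)=\sum_r\Lambda_r(b)\big(\mu_r(u)-\mu_r(u^0)\big)\big(\mu'_r(v)-\mu'_r(v^0)\big),\qquad|\Lambda_r(b)|\le b^{2N}.\tag{13}$$

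On digit inputs, every integer in the circuits for the linear forms has absolute value less than $2^{2\nu}b\le b^{2\nu+1}$. Represent such an integer by the $\tau=2\nu+3$ digits $y_0,\dots,y_{\tau-1}$ of its residue modulo $b^\tau$. Its value is then
$$\sum_{i<\tau-1}b^iy_i-b^{\tau-1}\,\mathbb I\{y_{\tau-1}\ne0\},\tag{14}$$
which is a sum of $\tau$ functions of single wires.

Implement each gate $\pm x\pm y$ digit by digit. The carries lie in $[-2:1]$, so they fit on one wire when $b\ge4$. This takes $O(\tau)$ gates of fan-in three and depth $O(\tau)$. We obtain one digit circuit for $u$ and a separate one for $v$, each of size $O(N\nu^3)$ and depth $\Delta=O(\nu^2)$.

As registers, take:

- each input wire;
- the tuple of wires feeding each gate;
- for each $r$, every pair consisting of a digit of $\mu_r(u)$ and a digit of $\mu'_r(v)$.

There are $O(N\nu^3)+R\tau^2=O(N\log^3(2N))$ of them.

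Expand (13) using (14). Each of the $R\tau^2$ resulting terms is determined by one register $(y,y')$, where $y$ belongs to the circuit for $u$. The term vanishes when $y=y^0$, and its absolute value is at most $b^{2N+2\tau}$. By (R1) and Eq. (1), it is
$$\succeq-b^{2N+2\tau}\,\mathbb I\{y\ne y^0\}\succeq-3^\Delta b^{2N+2\tau}\sum_i\mathbb I\{u_i\ne u_i^0\}.$$
Since $\nu^2=O(N)$, we have $R\tau^23^\Delta b^{2N+2\tau}\le b^{C_0N}$ for an absolute integer $C_0$. Summing over the terms proves the lemma. ∎
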